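# Sharp worst-case bounds for the image steps of the proximal alternating iterative hard thresholding method

Claude

*Autonomous unpublished manuscript*

## Abstract

The proximal alternating iterative hard thresholding method restores an image by minimizing an $l_0$ model based on a tight frame. The constant in its known rate $\mathcal O(1/\sqrt k)$ depends on the frame and on the regularization parameter. This paper determines what holds uniformly in both, for normalized data and a blur operator with a fixed lower bound relative to the coupling weight. The distance to the limit has no uniform rate, so complexity is measured by the mean length of the first $k$ image steps.

Let $n\ge6$ be the number of pixels and $\delta\in[0,1]$ the relative weight of the proximal term. For frames with balanced column norms, the worst case is $\Theta(\min\{1/\sqrt k,\sqrt n/(\delta k)\})$. Over all tight frames in a fixed dimension $n\ge 6$, it is $\Theta(1/k)$ for every $\delta>0$, but $\Theta(1/\sqrt k)$ for block coordinate descent ($\delta=0$). For fixed $\delta>0$, the best constant in front of $1/k$ over all tight frames is $e^{\Theta(n)}$.

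**Keywords:** Hard thresholding; Alternating minimization; Tight frame; Lower bound; Path length

## 1. Introduction

Let $b$ be a blurred and noisy observation of an image in $\mathbb R^n$, and let $A$ be the blur operator. Let $D=[a_1,\dots,a_d]\in\mathbb R^{n\times d}$ be a tight frame, so that $DD^\top=I$. An image with sparse frame coefficients can be sought from the model

$$\min_{x,y}\ \Psi(x,y):=\tfrac12\|Ax-b\|^2+\lambda\|y\|_0+\tfrac\eta2\|D^\top x-y\|^2,\qquad\lambda,\eta>0.\tag{1.1}$$

Yang, Shen and Liu [1] solve (1.1) by the *Proximal Alternating Iterative Hard Thresholding* (PAIHT) method. With a constant proximal weight $\delta\eta$ and $y^0=0$, it reads

$$\begin{cases}x^{k}=\operatorname{argmin}_x\Psi(x,y^{k-1}),\\ y^{k}\in\operatorname{argmin}_y\Psi(x^{k},y)+\frac{\delta\eta}2\|y-y^{k-1}\|^2,\end{cases}\qquad k=1,2,\dots\tag{1.2}$$

Throughout, $0\le\delta\le1$. The experiments of [1] use $\delta=0.01$, and $\delta=0$ gives the block coordinate descent (BCD) method of [2,3].

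For $A^\top A\succ0$, the main theorem of [1] gives $\|x^k-x^*\|=\mathcal O(1/\sqrt k)$, where $x^*$ is the limit. The constant depends on the time at which the support of $y^k$ stops changing. After that time, convergence is in fact linear by the arguments of [4,5]. This paper asks how far the rate can be improved with constants that do not depend on $D$ and $\lambda$.

No such rate exists for $\|x^k-x^*\|$, even when $n=1$ (Lemma 4.1). We therefore study

$$R_k=\frac1k\sum_{j=1}^k\|x^{j+1}-x^j\|,\qquad R_k^{\min}=\min_{1\le j\le k}\|x^{j+1}-x^j\|.$$

These quantities measure stationarity in the image variable, because $(A^\top A+\eta I)(x^j-x^{j+1})=\nabla_x\Psi(x^j,y^j)$.

Fix $\kappa\ge2$. Consider the instances with $\kappa A^\top A\succeq\eta I$ whose least squares solution $x^\dagger=(A^\top A)^{-1}A^\top b$ has norm at most one. Define the *imbalance* of the frame by

$$\varrho(D)=\sqrt{d/n}\,\max_i\|a_i\|\ge1 .$$

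It equals one for equal-norm frames. For undecimated wavelet frames with fixed filters and a fixed number of levels, it is bounded independently of the image size. The following results are proved.

1. Let $n\ge6$, and let $\varrho(D)$ be bounded by a fixed number that is at least 16. The worst value of $R_k$ has order
$$\min\Big\{\frac1{\sqrt k},\ \frac{\sqrt n}{\delta k}\Big\},\tag{1.3}$$
uniformly in $n$, $k$ and $\delta$. The rate $1/\sqrt k$ is thus exact up to $k\asymp n/\delta^2$, and improves afterwards.
2. Over all tight frames in a fixed dimension $n\ge6$, the worst values of $R_k$ and $R_k^{\min}$ have order $1/k$ for every $\delta>0$, and order $1/\sqrt k$ for $\delta=0$. The proximal term of [1], however small, changes the exponent.
3. For fixed $\delta>0$, the worst total length $\sum_j\|x^{j+1}-x^j\|$ over all tight frames is $e^{\Theta(n)}$.

To my knowledge, the best uniform estimate available so far was $R_k=\mathcal O(1/\sqrt k)$, which follows from sufficient decrease. Lu's bound on the number of support changes [5] deteriorates as $\lambda\to0$. Length bounds from the Kurdyka–Łojasiewicz property [1,6] depend on the instance. Wachsmuth [7] sums the measures of the support changes for an $L^0$ control cost, and Lemma 3.1 refines the counting argument of [5,7] scale by scale. Wu, Wei and Bian [8] bound the length of a hard thresholding sequence by adding dry friction to the algorithm. For gradient descent, Gupta, Balakrishnan and Ramdas [9] obtain length $\Theta(\sqrt n)$ on separable quasiconvex functions. As in their work, our factor $\sqrt n$ comes from moving orthogonal blocks one after another.

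Lower bounds in fixed dimension for general smooth objectives were obtained recently in [10,11]. Here the objective must have the form (1.1), and the iteration must start at $y^0=0$. The first main construction uses Whitney's arc [12], the extension of a function from a tube as in [13], and Barron's decomposition into ridge functions [14]. The second uses decreasing weights to make a symmetric network act like a directed one. This device is familiar from networks with long transients, such as those of [15]. The additional difficulty here is to make the Euclidean length exponential, and not only the running time.

Section 2 collects the tools. Section 3 proves the upper bounds, Section 4 constructs the matching examples, and Section 5 concludes.

## 2. Some preliminaries

After dividing $\Psi$ by $\eta$, we may assume $\eta=1$. Put

$$H=A^\top A,\quad B=H+I,\quad\theta=\sqrt{2\lambda},\quad\tau=\frac1{1+\delta},\quad\gamma=\frac1{1+\kappa}.$$

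The condition $\kappa H\succeq I$ is equivalent to $H\succeq\gamma B$. Let $S^k$ be the support of $y^k$. Then (1.2) becomes

$$x^k=B^{-1}(Hx^\dagger+Dy^{k-1}),\qquad(1+\delta)y^k+\phi^k=D^\top x^k+\delta y^{k-1},\tag{2.1}$$

where $y^k$ vanishes off $S^k$ and $\phi^k$ vanishes on $S^k$. An index belongs to $S^k$ if its entry of $D^\top x^k+\delta y^{k-1}$ exceeds $\theta\sqrt{1+\delta}$ in modulus, and does not if the modulus is smaller. However ties are resolved,

$$|\phi_i^k|\le\theta\sqrt{1+\delta}\quad\text{for all }i,\qquad|y_i^k|\ge\theta/\sqrt{1+\delta}\quad\text{for }i\in S^k.\tag{2.2}$$

Applying $D$ to the second equation of (2.1) and using the first gives

$$x^{k+1}=x^k-\tau B^{-1}g^k,\qquad g^k:=H(x^k-x^\dagger)+D\phi^k.\tag{2.3}$$

Equations (2.1) also define a sequence when the sets $S^k$ are prescribed arbitrarily, with $S^0=\emptyset$, and (2.3) still holds. Let $N_i$ be the number of $k\ge1$ with $i\in S^k\setminus S^{k-1}$.

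**Lemma 2.1** (Length for Prescribed Supports). *For any prescribed sets, if $|\phi_i^k|\le M_i$ for all $i$ and $k$, then*

$$\sum_{k\ge1}\|x^{k+1}-x^k\|\le\gamma^{-1}\Big(\|x^1\|+4\sum_iN_iM_i\|a_i\|\Big).$$

**Proof.** Let $J_k=S^{k-1}\cup S^k\cup S^{k+1}$. For $i\notin J_k$ we have $\phi_i^{k+1}-\phi_i^k=\langle a_i,x^{k+1}-x^k\rangle$. Hence

$$g^{k+1}=g^k+(H+Q_k)(x^{k+1}-x^k)+e^k,$$

where $Q_k=\sum_{i\notin J_k}a_ia_i^\top$ and $e^k=\sum_{i\in J_k}(\phi_i^{k+1}-\phi_i^k)a_i$.

A maximal time interval $[p,q]$ on which $i\in S^k$ contributes to $e^k$ only for $k=p-1,q,q+1$. The norms of these contributions add up to at most $4M_i\|a_i\|$.

Since $\gamma B\preceq H+Q_k\preceq B$, the numbers $t_k=\|B^{-1/2}g^k\|$ satisfy

$$t_{k+1}\le(1-\tau\gamma)t_k+\|e^k\|.$$

Moreover, $\|x^{k+1}-x^k\|\le\tau t_k$, and $t_1\le\|x^1\|$ because $g^1=-\sum_{i\in S^1}a_ia_i^\top x^1$. Summation completes the proof. □

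The frames in our examples are assembled from bundles. A *bundle* with direction $v$, weight $w$ and level $r$ consists of $wr^2/\theta^2$ copies of the column $\theta v/r$. It contributes $wvv^\top$ to $DD^\top$. In the examples ties are resolved in favour of zero, so all copies have the same coefficient, which we write as $\theta Y^k/r$. With $t^k=\langle v,x^k\rangle$, there are two cases.

- The bundle is *on* if $|t^k+\delta Y^{k-1}|>r\sqrt{1+\delta}$. Then $Y^k=\tau(t^k+\delta Y^{k-1})$. It contributes $wY^kv$ to $Dy^k$ and nothing to $D\phi^k$.
- Otherwise it is *off*. Then $Y^k=0$, and it contributes $w(t^k+\delta Y^{k-1})v$ to $D\phi^k$.

A *system* is a finite list of directions and weights with $\sum wvv^\top=I$, each with an open interval of admissible positive levels. For all sufficiently small $\theta$, admissible levels can be chosen so that every multiplicity is an integer. This gives a tight frame whose imbalance is at most the ratio of the largest and smallest values of $r/\|v\|$. Our statements about systems hold for all admissible levels, so orthogonal sums of systems can be formed with a common $\theta$.

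Finally, we quote Whitney's extension theorem [16, Chapter VI, Theorem 4].

**Lemma 2.2** (Whitney Extension). *Let $4<p<5$, and let $V$ be smooth near a closed set $E\subset\mathbb R^5$. Denote by $P_{z'}$ its Taylor polynomial of degree four at $z'$. Suppose that*

$$|\partial^\alpha V(z)|\le M,\qquad|\partial^\alpha(V-P_{z'})(z)|\le M\|z-z'\|^{p-|\alpha|}$$

*for $z,z'\in E$ and $|\alpha|\le4$. Then $V|_E$ has an extension of norm at most $C_pM$ in $C^{4,p-4}(\mathbb R^5)$, where $C_p$ does not depend on $E$.*

## 3. Convergence analysis

In this section $C$ denotes constants that depend only on $\kappa$.

### 3.1. Support changes at different scales

For the sequence generated by (1.2) and $s\ge0$, define

$$K(s)=\|x^1\|+\theta\sum_{\|a_i\|\le s}N_i\|a_i\|.$$

The next lemma bounds the support changes of the long columns by those of the short ones.

**Lemma 3.1** (Comparison of Scales). *Let $\delta>0$, $F=\{i:\|a_i\|>s\}$ and $m=\min\{\sqrt{|F|},\sum_{i\in F}\|a_i\|\}$. If $K(s)<\infty$, then*

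$$\delta\theta\sum_{i\in F}N_i\le C\,(m+s|F|)\,K(s).$$

**Proof.** Let $(\bar x^k,\bar y^k,\bar\phi^k)$ solve (2.1) with the prescribed sets $S^k\cup F$ for $k\ge1$. Put

$$\xi^k=x^k-\bar x^k,\quad\zeta^k=y^k-\bar y^k,\quad w^k=\zeta^k-\zeta^{k-1},\quad G=I-D^\top B^{-1}D.$$

Then $\gamma I\preceq G\preceq I$, $\zeta^0=0$, $\xi^k=B^{-1}D\zeta^{k-1}$, and

$$(1+\delta)w_i^k=-(G\zeta^{k-1})_i-\phi_i^k\quad(i\in S^k\cup F),\qquad\zeta_i^k=0\quad(i\notin S^k\cup F).\tag{3.1}$$

It follows that $\|\zeta^k\|\le(1-\tau\gamma)\|\zeta^{k-1}\|+\tau\theta\sqrt{2|F|}$. Thus both $\|\zeta^k\|$ and $\|\xi^k\|$ are at most

$$\Xi:=\theta\sqrt{2|F|}/\gamma.$$

For $i\notin F$, the number $\zeta_i^k$ is zero or a convex combination of $\zeta_i^{k-1}$ and $\langle a_i,\xi^k\rangle$. Hence $|\zeta_i^k|\le s\Xi$ and $|\bar\phi_i^k|\le\sqrt2\theta+2s\Xi$. For $i\in F$ we have $\bar\phi_i^k=0$. With $\bar x^0:=0$, Lemma 2.1 gives

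$$\Lambda:=\sum_{k\ge1}\|\bar x^k-\bar x^{k-1}\|\le C\big(1+s\sqrt{|F|}\big)K(s).\tag{3.2}$$

For $i\in F$ we have $\bar y_i^k=\langle a_i,p^k\rangle$, where $p^0=0$ and $p^k=\tau\bar x^k+(1-\tau)p^{k-1}$. Note that

$$\|p^k-p^{k-1}\|+\|\bar x^k-p^k\|=\|\bar x^k-p^{k-1}\|\le\|\bar x^k-\bar x^{k-1}\|+\|\bar x^{k-1}-p^{k-1}\|.$$

Summing gives $\sum_k\|p^k-p^{k-1}\|\le\Lambda$. Consequently $\bar w^k=\bar y^k-\bar y^{k-1}$ satisfies

$$\sum_k\sum_{i\in F}|\bar w_i^k|\le m\Lambda.\tag{3.3}$$

Now consider the nonnegative energy

$$\mathcal E_k=\tfrac12\langle G\zeta^k,\zeta^k\rangle+\tfrac{\theta^2}2|S^k\cap F|,\qquad\mathcal E_0=0.$$

Since $G\preceq I$, the increment $\mathcal E_k-\mathcal E_{k-1}$ is at most a sum over $i$. Its $i$th term is $(G\zeta^{k-1})_iw_i^k+\frac12(w_i^k)^2$, increased by $\theta^2/2$ if $i\in F$ enters the support and decreased by $\theta^2/2$ if $i\in F$ leaves it. For $i\in S^k\cup F$, equation (3.1) gives

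$$(G\zeta^{k-1})_iw_i^k+\tfrac12(w_i^k)^2=-\phi_i^kw_i^k-(\tfrac12+\delta)(w_i^k)^2.$$

We distinguish five cases and use (2.2).

1. If $i\in F$ enters, then $\phi_i^k=0$ and $|w_i^k|\ge\theta/\sqrt{1+\delta}-|\bar w_i^k|$. The term is at most
$$\frac{\theta^2}2-\frac{(1+2\delta)\theta^2}{2(1+\delta)}+3\theta|\bar w_i^k|\le-\frac{\delta\theta^2}4+3\theta|\bar w_i^k|.$$
2. For every other $i\in S^k$, the term is nonpositive.
3. If $i\in F$ leaves, maximization over $w_i^k$ bounds the term by $(\phi_i^k)^2/(2+4\delta)-\theta^2/2\le0$.
4. If $i\in F\setminus(S^{k-1}\cup S^k)$, then $w_i^k=-\bar w_i^k$. The term is at most $\sqrt2\theta|\bar w_i^k|$.
5. If $i\notin S^k\cup F$, the term equals $\zeta_i^{k-1}\langle a_i,\xi^k\rangle-\frac12(\zeta_i^{k-1})^2\le\frac12\|a_i\|^2\Xi^2$. It vanishes unless $i\in S^{k-1}$, so it is nonzero at most $N_i$ times.

Summing over $k$ and using (3.3), we obtain

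$$\frac{\delta\theta^2}4\sum_{i\in F}N_i\le3\theta m\Lambda+\frac{\Xi^2}2\sum_{i\notin F}N_i\|a_i\|^2\le3\theta m\Lambda+C\theta s|F|K(s).$$

The lemma follows from (3.2) and $m\sqrt{|F|}\le|F|$. □

### 3.2. Uniform complexity of the PAIHT method

**Theorem 3.1.** *Assume $\kappa A^\top A\succeq\eta I$. For every tight frame, every $\lambda>0$ and every $\delta\in[0,1]$, the sequence (1.2) satisfies $R_k\le\|x^\dagger\|/\sqrt k$. If $\delta>0$, then also*

$$\sum_{j\ge1}\|x^{j+1}-x^j\|\le C\min\Big\{\frac{\varrho(D)\sqrt n}\delta,\ e^{Cn/\delta}\Big\}\|x^\dagger\|,$$

*where $C$ depends only on $\kappa$.*

**Proof.** The function $\Psi(\cdot,y)$ is 1-strongly convex, and the second step of (1.2) does not increase $\Psi$. Therefore

$$\tfrac12\sum_j\|x^{j+1}-x^j\|^2\le\Psi(x^1,0)-\inf\Psi\le\Psi(x^\dagger,0)-\tfrac12\|Ax^\dagger-b\|^2=\tfrac12\|x^\dagger\|^2.$$

The first assertion follows by the Cauchy–Schwarz inequality.

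By Lemma 2.1, the total length is at most $CK(\infty)$. Also $K(0)=\|x^1\|\le\|x^\dagger\|$. Lemma 3.1 with $s=0$ gives

$$K(\infty)\le\big(1+C\delta^{-1}\sqrt d\max_i\|a_i\|\big)K(0),$$

which proves the first length bound.

For $s>0$ we have $s|F|\le\sum_{i\in F}\|a_i\|$. Hence Lemma 3.1 yields

$$K(2s)\le K(s)+2s\theta\sum_{i\in F}N_i\le K(s)\exp\Big(\frac{Cs}\delta\sum_{\|a_i\|>s}\|a_i\|\Big).$$

Apply this successively for $s=2^j$, $j\in\mathbb Z$, noting that $K(s)=K(0)$ for small $s$. Since

$$\sum_j2^j\sum_{\|a_i\|>2^j}\|a_i\|\le2\sum_i\|a_i\|^2=2n,$$

we obtain $K(\infty)\le e^{Cn/\delta}K(0)$. □

## 4. Lower bounds

In this section $\eta=1$ and $\beta=\tau/2\in[\frac14,\frac12]$. Constants are absolute unless indicated otherwise. In Sections 4.1–4.3 we take $A=I$, so that

$$x^\dagger=b,\qquad x^1=b/2,\qquad x^{k+1}=x^k-\beta g^k,\qquad g^k=x^k-b+D\phi^k.$$

### 4.1. An example with one pixel

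**Lemma 4.1** (Delayed Motion). *Let $n=1$, $b=1$ and $\delta\in[0,1]$. For any integers $k_0,M\ge1$ there is a system with levels in $(\frac14,1)$ for which $x^k$ is increasing and bounded, and*

$$x^{k+1}-x^k\ge\frac1{16M}\qquad(k_0\le k<k_0+M).$$

*In particular, $M=1$ gives $x^*-x^{k_0}\ge1/16$.*

**Proof.** All directions equal 1. Take one bundle of weight $\frac12$ with starting time 1. Take $M$ more bundles of weight $\frac1{2M}$ with starting times $k_0,\dots,k_0+M-1$.

First prescribe that each bundle is on exactly from its starting time. We have $x^{k+1}=\frac12(1+\sum_iw_iY_i^k)$. If $0\le Y_i^{k-1}<x^k<1$ for all $i$, then $Y_i^{k-1}\le Y_i^k\le x^k$, and the first inequality is strict for the bundles that are on. By induction, $\frac12=x^1<x^2<\dots<1$.

At its starting time $k_i$, the value $Y_i$ jumps by $\tau x^{k_i}\ge\frac14$. This gives the stated bound. Finally, put $x^0=0.4$ and admit the levels with $r_i\sqrt{1+\delta}\in(x^{k_i-1},x^{k_i})$. Thresholding then produces exactly the prescribed supports. □

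### 4.2. A long valley built from ridge functions

The coordinate vectors are denoted by $\mathbf e_i$.

**Lemma 4.2** (Long Valley). *There is $c_1\in(0,1)$ such that for every sufficiently small $\varepsilon>0$ there is a finite sum*

$$f(z)=\sum_ju_j\psi_j(\langle u_j,z\rangle),\qquad z\in\mathbb R^5,$$

*with the following properties. The $u_j$ are unit vectors, the $\psi_j$ are odd and $L_j$-Lipschitz, and $\sum_jL_j\le\frac14$. Every sequence with*

$$\|z^0\|\le\varepsilon^{1/3},\qquad z^{k+1}=z^k-\beta\big(f(z^k)-\varepsilon\mathbf e_1+e^k\big),\qquad\|e^k\|\le c_1\varepsilon,$$

*satisfies $\|z^k\|\le1$ and $\|z^{k+1}-z^k\|\ge\varepsilon/16$ for $k\le c_1\varepsilon^{-2}$.*

**Proof.** *Step 1: the curve.* Let $p=19/4$, and let $\mathbb B$ be the closed unit ball of $\mathbb R^5$. Multiples of a ball denote concentric balls. Since $p<5$, we can fix a large integer $P$ such that the interior of $\frac12\mathbb B$ contains $P$ disjoint closed balls $\mathbb B_i$ of radius $\rho=P^{-1/p}$.

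Let $\Gamma_0$ be the first coordinate axis. Fix a smoothly embedded line $\Gamma_1$ that agrees with $\Gamma_0$ outside $\frac12\mathbb B$ and meets each $\mathbb B_i$ exactly in its diameter parallel to $\mathbf e_1$. Obtain $\Gamma_{l+1}$ from $\Gamma_1$ by replacing each of these diameters with a translate of $\rho(\Gamma_l\cap\mathbb B)$. These curves are smooth and embedded. Since $P\rho>1$, the length of $\Gamma_l\cap\mathbb B$ has order $(P\rho)^l=\rho^{l(1-p)}$.

We claim that two points of $\Gamma_l$ at distance $\Delta$ bound an arc of length at most

$$C_1\Delta+C_2(P\rho)^l\Delta^p.\tag{4.1}$$

Here $C_1\ge1$ bounds the ratio of arc length to chord length on $\Gamma_1$. The claim is clear for $l=0$, and we use induction.

- If both points lie in one $\mathbb B_i$, the claim follows by scaling, because $\rho^{-p}=P$.
- Suppose they do not, and $\Delta<\rho/(4C_1)$. Then neither lies in any $\frac34\mathbb B_i$, so both lie on $\Gamma_1$. The arc of $\Gamma_1$ between them is shorter than $\rho/4$ and misses every $\frac12\mathbb B_i$. It is therefore also their arc in $\Gamma_l$.
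- If $\Delta\ge\rho/(4C_1)$, the arc has length at most $\Delta+\operatorname{length}(\Gamma_l\cap\mathbb B)$. This gives (4.1) for a fixed large $C_2$.

For small $h>0$, choose $l$ with $\rho^{l+1}<h\le\rho^l$ and put $\Gamma=h^{-1}(\frac12\mathbf e_1+\frac14\Gamma_l)$. Parametrize it by arc length so that $\Gamma(t)=t\mathbf e_1$ for $t\le1/(4h)$. All later points have first coordinate at least $1/(4h)$.

Locally, $\Gamma$ is a copy of $\Gamma_1$ at a scale bounded below. Its derivatives of each positive order are therefore bounded independently of $h$. By (4.1) and the length estimate,

$$|t-t'|\le C(\Delta+\Delta^p)\quad\text{for }\Delta=\|\Gamma(t)-\Gamma(t')\|,\tag{4.2}$$

$$\|\Gamma(t)\|\le3/(4h)\quad\text{for }0\le t\le ch^{-p}.\tag{4.3}$$

*Step 2: the valley.* Fix a small $r_0\le\frac12$, independent of $h$, and let $z$ be within $2r_0$ of $\Gamma$. By (4.2), the parameters with $\|z-\Gamma(t)\|\le2r_0$ lie in an interval of length $\mathcal O(r_0)$. On this interval the second derivative of $\|z-\Gamma(t)\|^2$ is at least one. Thus $z$ has a unique nearest point $\Gamma(T(z))$.

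By the implicit function theorem, $T$ and $q=\operatorname{dist}(\cdot,\Gamma)^2$ are smooth on this tube, with uniformly bounded derivatives of orders one to five. Explicitly,

$$\nabla q=2(z-\Gamma(T)),\qquad\nabla T=\frac{\Gamma'(T)}{1-\langle z-\Gamma(T),\Gamma''(T)\rangle}.$$

Hence

$$\nabla q\perp\nabla T,\qquad\|\nabla q\|^2=4q,\qquad\tfrac12\le\|\nabla T\|\le2.\tag{4.4}$$

Put $U=q-T$. Take two points of the tube of radius $r_0$ at distance $\Delta$, and consider the remainder of $U$ that appears in Lemma 2.2.

- If $\Delta<r_0$, it is $\mathcal O(\Delta^{5-|\alpha|})$ by Taylor's formula.
- If $\Delta\ge r_0$ and $\alpha\ne0$, it is $\mathcal O(\Delta^{4-|\alpha|})$ by the derivative bounds.
- If $\Delta\ge r_0$ and $\alpha=0$, it is $\mathcal O(\Delta^p)$ by (4.2).

In all cases it is $\mathcal O(\Delta^{p-|\alpha|})$. This estimate is preserved on passing to

$$V(z)=h^p\big(U(z/h)+z_1/h\big),\qquad E=\{z:\|z\|\le1,\ q(z/h)\le r_0^2\}.$$

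On $E$, the derivatives of $V$ of orders one to four are bounded. So is $V$ itself, by (4.2) with $t'=0$. Lemma 2.2 gives an extension $V_1$ that is bounded in $C^{4,3/4}$ independently of $h$.

*Step 3: ridge functions.* In the slab $|z_1|\le\frac18$, the set $E$ is a symmetric cylinder on which $V=h^{p-2}(z_2^2+\dots+z_5^2)$ is even. Fix a smooth $\omega$ supported in $2\mathbb B$ such that, on $\mathbb B$, we have $\omega(z)+\omega(-z)=1$, and $\omega(z)=1$ when $z_1\ge\frac18$. Then

$$W(z)=\omega(z)V_1(z)+\omega(-z)V_1(-z)$$

is even and equals $V$ on $E'=E\cap\{z_1\ge-\frac18\}$.

On the torus $[-\pi,\pi]^5$, the function $W$ is bounded in $C^{4,3/4}$, and hence in the Sobolev space $H^{4.6}$. Write $W=\sum_\nu\hat W_\nu\cos\langle\nu,z\rangle$. Since $4.6>2+\frac52$, the Cauchy–Schwarz inequality gives

$$\sum_\nu\|\nu\|^2|\hat W_\nu|\le C_*$$

with $C_*$ independent of $h$.

Define $h$ by $\varepsilon=h^{p-1}/(4C_*)$. Let $f$ be the gradient of a partial sum of $W/(4C_*)$, taken so long that $f$ is uniformly within $c_1\varepsilon$ of $\nabla W/(4C_*)$. Then $f$ has the required form, with each $\psi_j$ a multiple of a sine function.

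*Step 4: the iteration.* Let $c_1\le r_0/4$. While $z^k$ lies in the interior of $E'$, the points $\tilde z^k=z^k/h$ satisfy

$$\tilde z^{k+1}=\tilde z^k-\mu\big(\nabla U(\tilde z^k)+\tilde e^k\big),\qquad\mu=\beta\varepsilon/h,\qquad\|\tilde e^k\|\le2c_1.$$

As $\varepsilon\to0$, both $\mu$ and $\|\tilde z^0\|$ tend to zero, because $p-1>3$. If $q(\tilde z^k)\le r_0^2/4$, then (4.4) and Taylor's formula give

$$q(\tilde z^{k+1})\le(1-4\mu)\frac{r_0^2}4+2\mu r_0c_1+\mathcal O(\mu^2)\le\frac{r_0^2}4,\qquad0\le T(\tilde z^{k+1})-T(\tilde z^k)\le5\mu.$$

By (4.3), the sequence stays in the interior of $E'$ for a number of steps of order at least $h^{-p}/\mu\asymp\varepsilon^{-2}$. Each of these steps has length at least $\beta\varepsilon(\frac12-2c_1)\ge\varepsilon/16$. Decreasing $c_1$ if necessary completes the proof. □

### 4.3. Balanced frames

One more pixel suffices to realize this valley by a tight frame and to steer the iteration into it from $y^0=0$.

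**Lemma 4.3** (Realization). *There are $c_2,\varepsilon_0\in(0,1)$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $0\le\delta\le c_2\varepsilon$ and $k_0\ge1$. Then there are a system in $\mathbb R^6$ with $9.5<r/\|v\|<150$ for all bundles, and a vector $b$ with $\|b\|\le203$, such that*

$$\|x^{k+1}-x^k\|\ge c_2\varepsilon\qquad(k_0\le k\le k_0+c_2\varepsilon^{-2}).$$

**Proof.** *Step 1: the system.* Take $f$ from Lemma 4.2. Put $\chi_j(t)=\psi_j(t)-L_jt$ and $\ell_j=2L_j$. Append to this list the five vectors $u_j$ of an orthonormal eigenbasis of $I-\sum_iL_iu_iu_i^\top$. For each of them let $\ell_j$ be the eigenvalue and $\chi_j(t)=-\ell_jt$. All the $\chi_j$ are odd, nonincreasing and $\ell_j$-Lipschitz, and

$$\sum_ju_j\chi_j(\langle u_j,z\rangle)=f(z)-z,\qquad\sum_j\ell_ju_ju_j^\top\preceq\tfrac54I,\qquad\ell:=\sum_j\ell_j\le\tfrac{21}4.\tag{4.5}$$

Define $F_j(t)=tm_j(t)$ by

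$$F_j(t)=\ell_j+\tfrac12\chi_j(t-50)\qquad(48\le t\le52),$$

with $m_j$ constant on $[0,48]$ and on $[52,\infty)$. Then $m_j$ is nonincreasing and $\ell_j$-Lipschitz, and $0\le m_j\le\ell_j/24$. All difference quotients of $F_j$ lie in $[-\ell_j/2,\ell_j/24]$.

Write $x=(z,s)\in\mathbb R^5\times\mathbb R$. Partition $[48,52]$ into intervals of length at most $c_2\varepsilon$. For each direction $(\pm u_j,\frac14)$ take the following *family* of bundles, omitting zero weights:

- for each interval $(t,t')$ of the partition, a bundle of weight $m_j(t)-m_j(t')$ and level in $(t,t')$;
- one bundle of weight $m_j(52)$ and level in $(100,150)$.

The families contribute $\operatorname{diag}(Q,\frac1{16}\operatorname{tr}Q)$ to $DD^\top$, where $Q=2\sum_jm_j(0)u_ju_j^\top\prec I$.

For each vector $u$ of an orthonormal eigenbasis of $I-Q$, add two *fillers* with directions $(\pm u,\frac14)$, weights equal to half the eigenvalue, and levels in $(10,12)$. The total is now $\operatorname{diag}(I,\frac5{16})$. A *timer* with direction $(0,1)$ and weight $\frac{11}{16}$ completes the system. Put $b=(\varepsilon\mathbf e_1,b_6)$ with $b_6=200+\ell/2$.

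Suppose the iterates so far lie in $\Omega=\{\|z\|\le1,\ 100\le s\le300\}$. Every bundle other than the timer then has $24\le t^k\le76$ and $0\le Y^k\le76$. Hence the fillers are on. A bundle of a family is off if $r>t^k+76\delta$, and on if $r<t^k-76\delta$. Therefore a family with direction $v$ contributes

$$\big(F_j(t^k)+\mathcal O(\ell_jc_2\varepsilon)\big)v\tag{4.6}$$

to $D\phi^k$. The next two steps show inductively that the iterates remain in $\Omega$ for the time required.

*Step 2: waiting.* As long as only the fillers have been on,

$$z^{k+1}=z^k-\beta\big((I+Q)z^k-\varepsilon\mathbf e_1\big),\qquad s^{k+1}=s^k-\beta\Big(\frac{27+\operatorname{tr}Q}{16}s^k-b_6\Big).$$

Along this recursion $\|z^k\|\le\varepsilon$, while $s^k$ increases strictly from $b_6/2$ and stays below 121. Thus the families do remain off.

Put $s^0=99$, and admit the timer levels with $r\sqrt{1+\delta}\in(s^{k_0-1},s^{k_0})$. The timer turns on at time $k_0$, and it stays on while $s^k\ge s^{k_0}$.

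*Step 3: motion.* For $k\ge k_0$, put $t_j=\langle u_j,z\rangle$. By (4.6), the two components of $g^k$ are

$$g_z=z-\varepsilon\mathbf e_1+\sum_ju_j\big[F_j(s/4+t_j)-F_j(s/4-t_j)\big]+\mathcal O(c_2\varepsilon),$$

$$g_s=s-b_6+\tfrac14\sum_j\big[F_j(s/4+t_j)+F_j(s/4-t_j)\big]+\mathcal O(c_2\varepsilon).$$

Put $\sigma=s-200$ and $\sigma_0=c_1\varepsilon/3$. Choose $c_2\le c_1/24$ so small that both error terms are at most $\sigma_0/6$. At $s=200$ the two brackets equal $\chi_j(t_j)$ and $2\ell_j$. By (4.5) and the Lipschitz bound for $F_j$,

$$\|g_z-f(z)+\varepsilon\mathbf e_1\|\le2|\sigma|+\frac{\sigma_0}6,\qquad|g_s-\sigma|\le\frac{|\sigma|}3+\frac{\sigma_0}6.\tag{4.7}$$

While $|\sigma|>\sigma_0$, we have $g_s/\sigma\in[\frac12,\frac32]$. Thus $\sigma$ keeps its negative sign and shrinks by a factor of at most $1-\beta/2$. Each step has length at least $\sigma_0/8\ge c_2\varepsilon$. This phase lasts $N$ steps, where $e^{\beta N/2}=\mathcal O(1/\varepsilon)$.

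During this phase, the bounds on the difference quotients of $F_j$ and (4.5) show that $g_z=Mz+\mathcal O(\varepsilon)$ for a symmetric matrix $M$ with $-\frac14I\preceq M\preceq2I$. Consequently

$$\|z^{k+1}\|\le(1+\beta/4)\|z^k\|+\mathcal O(\varepsilon).$$

Up to the end of the phase we therefore have $\|z^k\|=\mathcal O(\varepsilon e^{\beta N/4})=\mathcal O(\varepsilon^{1/2})$. For small $\varepsilon$ this is at most $\varepsilon^{1/3}$.

Once $|\sigma|\le\sigma_0$, the second inequality of (4.7) keeps it so. The first then bounds the error in the recursion for $z$ by $c_1\varepsilon$. Lemma 4.2 keeps $\|z^k\|\le1$ and gives steps of length at least $\varepsilon/16$ for a further $c_1\varepsilon^{-2}$ iterations. □

**Theorem 4.1.** *There is an absolute constant $c>0$ such that, for all $k\ge1$ and $\delta\in[0,1]$, each statement below holds for some instance with $A=I$, $\eta=1$, $\|b\|=1$ and $\varrho(D)\le16$.*

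1. *For any $n\ge1$: $R_k^{\min}\ge\frac1{32}\min\{1/\sqrt k,\sqrt n/k\}$.*
2. *For any $n\ge6$ with $\delta^2k\le cn$: $R_k^{\min}\ge c/\sqrt k$.*
3. *For any $n\ge6$: $R_k\ge c\min\{1/\sqrt k,\sqrt n/(\delta k)\}$.*

**Proof.** Replacing $(b,\lambda)$ with $(tb,t^2\lambda)$ multiplies the iterates by $t$, so $b$ can be normalized at the end. We take orthogonal sums of $m$ blocks with starting times $k_0=1,M+1,\dots,(m-1)M+1$, where $M=\lceil k/m\rceil$. Each unused pixel receives zero data and one bundle with a level in the same range as the others.

For item 1, use $m=\min\{n,k\}$ blocks from Lemma 4.1. Then $\|b\|=\sqrt m$, and each of the first $k$ steps has length at least $1/(16M)\ge m/(32k)$.

For item 2, put $m=\lfloor n/6\rfloor$ and $\varepsilon=\sqrt{c_2/M}$. If $k\le n$ or $\varepsilon>\varepsilon_0$, then $k=\mathcal O(n)$ and item 1 suffices. Otherwise $M\le2k/m\le24k/n$. With $c_3=c_2^3/24$, the condition $\delta^2k\le c_3n$ implies $\delta\le c_2\varepsilon$. The blocks of Lemma 4.3 then give

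$$\frac{R_k^{\min}}{\|b\|}\ge\frac{c_2\varepsilon}{203\sqrt m}\ge\frac{c_2^{3/2}}{203\sqrt{2k}}.$$

This also proves item 3 for $k\le k_*:=\max\{n,\lfloor c_3n/\delta^2\rfloor\}$, where $k_*=\infty$ if $\delta=0$. For larger $k$, use the instance constructed for $k_*$. Its first $k_*$ steps have total length of order at least $\sqrt{k_*}\asymp\sqrt n/\delta$. □

### 4.4. Unbalanced frames

Without a bound on the imbalance, a rate close to $1/\sqrt k$ can persist for exponentially many iterations.

**Theorem 4.2.** *For every $\alpha\in(0,\frac12)$ there is $C_\alpha$ with the following property. For $\delta\in[0,1]$, $k\ge2$ and $n\ge C_\alpha\log k$, some instance with $\eta=1$, $\frac12I\preceq A^\top A\preceq2I$ and $\|x^\dagger\|=1$ satisfies*

$$R_k\ge C_\alpha^{-1}k^{-1/2-\alpha}.$$

**Proof.** We build a layered network in which each pulse causes at least $M/2$ pulses in the next layer, while the amplitude drops only by a factor of order $\sqrt M$.

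*Step 1: reduction to a network.* Let $W$ be symmetric with $\|W\|\le\frac13$, and let $\mathbf c$ be a vector. Choose $A$ and $b$ so that $A^\top A=(I-W)(I+W)^{-1}$ and $x^\dagger=(I-W)^{-1}\mathbf c$. Take one bundle of weight one in each coordinate direction, and let $Y^k$ be the vector of their values. Then $x^{k+1}=\frac12(\mathbf c+(I+W)Y^k)$, so

$$\|x^{k+1}-x^k\|\ge\tfrac13\|Y^k-Y^{k-1}\|,\qquad\|x^\dagger\|\le\tfrac32\|\mathbf c\|.\tag{4.8}$$

For amplitudes $\rho_i>0$, call $u_i=Y_i/\rho_i$ a *unit* and $I_i=(\mathbf c+WY)_i/\rho_i$ its *input*. All units start at zero. The next value of a unit is $(1-\beta)u+\beta I$ if this exceeds $\beta\Theta$ in modulus, and zero otherwise. The *threshold* $\Theta$ is set by the level of the bundle.

All thresholds will lie in $[0.5,1.01]$. As long as $-\Theta\le I\le2$, a unit stays in $[0,2]$ and obeys the following rules.

- (a) A zero unit remains zero while $I\le\Theta$. A common upper bound for a unit and its input also bounds its next value.
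- (b) If $I>\Theta$, or if $u\ne0$ and $I\ge0.6$, the linear update applies. After 40 such steps, the unit is within $10^{-4}$ of any interval containing those inputs.
- (c) After 40 steps with $I\le\Theta/5$, the unit is zero.

These rules follow from $\beta\in[\frac14,\frac12]$ and $2(3/4)^{40}<10^{-4}$.

*Step 2: the network.* Let $M$ be a power of two and $\mathsf H$ the Sylvester–Hadamard matrix of order $M$. Its entries are $\pm1$, its norm is $\sqrt M$, and each column has at least $M/2$ positive entries. Put $L=240$ and $\sigma=10^{-6}$.

There are $J$ layers, each with $M$ modules. Module $q$ of layer $j$ has the *delay* $\Delta=q\Delta_j$, where $\Delta_j=K_0(4M)^{J-j}$ and $K_0$ is a large absolute integer. It consists of the following units.

| Unit | Nominal input | Admissible thresholds |
|---|---|---|
| $U$ | $\frac18+\frac89\sum_p\mathsf H_{qp}V_p'$ | $(1,1.01)$ |
| $T$ | $1-U$ | $(0.5,0.51)$ |
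| $Z_0$ | $T$ | $\big(1-(1-\beta)^{\Delta},\,1-(1-\beta)^{\Delta+1}\big)$ |
| $Z_l$, $1\le l\le L$ | $Z_{l-1}$ | $(0.5,0.51)$ |
| $V$ | $\frac18+Z_0-Z_L$ | $(1,1.01)$ |

Here $V_p'$ is the unit $V$ of module $p$ in the preceding layer. The sum is absent in layer 1.

Put $\omega=\sqrt\sigma/2$. The units $U$ of layer 1 have amplitude one. The amplitude is multiplied by $\omega$ at each step along $U,T,Z_0,\dots,Z_L,V$, and by $\omega/\sqrt M$ from $V$ to the units $U$ of the next layer.

Let $\mathbf c_i$ be $\rho_i$ times the constant term of the nominal input of unit $i$. If unit $i'$ occurs in that input with coefficient $w$, call $i$ a *child* of $i'$ and set $W_{ii'}=W_{i'i}=w\rho_i/\rho_{i'}$. All other entries of $W$ vanish. The entries within modules form a matrix of norm at most $3\omega$, and those between layers form one of norm at most $\omega$. Hence $\|W\|\le\frac13$. Also $\|\mathbf c\|\le2\sqrt M$.

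The true input of $i'$ is its nominal input plus the error $\sum_iw(\rho_i/\rho_{i'})^2u_i$, summed over its children. This error vanishes when all the children are zero. It has modulus at most $4\omega^2=\sigma$ when they lie in $[0,2]$.

Below we allow arbitrary errors of modulus at most $\sigma$ that vanish when the children do. All inputs will be seen to lie in $[-\Theta,2]$. By induction on time, the analysis then applies to the true errors.

*Step 3: one module.* Call a module *spent* if

$$U=V=0,\qquad|T-1|\le2\sigma,\qquad|Z_l-1|\le2(l+2)\sigma\quad(0\le l\le L).$$

It stays spent while all $V_p'$ vanish. By (a), the upper bounds on $T$ and $Z_l$ in this definition hold at all times. Thus the input of $V$ always lies in $[-0.88,1.13]$, and $0\le V\le1.13$.

A *pulse at time $t$* is an excursion of $V$ from zero that is confined to $[t,t+\mathcal O(1)]$ and has $V\ge1.12$ on $[t+80,t+240]$. All $\mathcal O(1)$ terms in this proof are independent of $K_0$, $M$ and $J$.

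*Emission.* Suppose that at time $t$ all units of the module except $T$ vanish, and $\Theta(Z_0)<T\le1$. Suppose also that $U$ remains zero. For large $K_0$ we have $\Theta(Z_0)\ge1-\sigma$, so $T$ stays within $2\sigma$ of one.

The input of $Z_0$ at time $t$ has no error, so $Z_0$ turns on. By (b), $Z_0\ge0.999$ from time $t+40$. By (a), $Z_l$ remains zero up to time $t+l$. Hence $V\ge1.12$ on $[t+80,t+240]$. The units $Z_l$ successively reach their spent ranges by (b), and then $V$ returns to zero by (c). The module thus emits a pulse at time $t$ and is spent at time $t+\mathcal O(1)$.

*Reception.* Suppose that a spent module receives a pulse of $V_p'$ at time $t$, and no other pulse until it is spent again. If $\mathsf H_{qp}=-1$, the input of $U$ stays in $[-0.88,0.13]$, and the module remains spent.

If $\mathsf H_{qp}=1$, then $U\le1.14$ throughout and $U\ge1.1$ on $[t+120,t+240]$. By (c), the units $T$, $Z_0$ and $Z_1$ are zero from times $t+160$, $t+200$ and $t+240$ respectively, up to $t_0=t+240$. Each $Z_l$ stays in its spent range up to time $t+l$. In particular $Z_L\ge0.999$ up to $t_0$, so $V$ remains zero.

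After $t_0$, as long as $Z_0=0$, the units $Z_1$ and $V$ remain zero. The inputs of $T$ and $Z_0$ therefore have no error, and

$$T^{t_0+i}\le1-(1-\beta)^i.$$

Within $\mathcal O(1)$ steps, $U$ and all the $Z_l$ are zero by (c). From then on the input of $T$ is exactly one. Hence $T$ first exceeds $\Theta(Z_0)$ at time $t+\Delta+\mathcal O(1)$. For large $K_0$, the conditions for emission hold at that time.

Thus the module emits exactly one pulse, at time $t+\Delta+\mathcal O(1)$, and becomes spent again. The same conclusion holds from the initial state, with $t=0$.

*Step 4: counting.* The *starts* of layer $j$ are time zero and the pulse times of layer $j-1$. We show by induction on $j$ that they are at least $2M\Delta_j$ apart. This is trivial for $j=1$.

After a start at time $t$, the responding modules emit at times $t+q\Delta_j+\mathcal O(1)$ with $1\le q\le M$. All of them are spent before the next start, so Step 3 applies throughout. For large $K_0$, the pulses of layer $j$ do not overlap. They are separated from each other and from time zero by at least $\Delta_j/2=2M\Delta_{j+1}$. This completes the induction.

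At least $M/2$ modules respond to each start. Layer $J$ therefore emits at least $(M/2)^J$ disjoint pulses. They are over by time

$$\sum_j2M\Delta_j\le k_J:=K_0(4M)^J.$$

The units $V$ of layer $J$ have amplitude at least $\sqrt M(\omega^{L+4}/\sqrt M)^J$. By (4.8),

$$k_JR_{k_J}\ge\tfrac19\big(\omega^{L+4}\sqrt M/2\big)^J\|x^\dagger\|.$$

Choose $M=M(\alpha)$ with $\omega^{L+4}\sqrt M/2\ge(4M)^{1/2-\alpha}$, and take the largest $J$ with $k_J\le k$. Then $kR_k\ge C_\alpha^{-1}k^{1/2-\alpha}\|x^\dagger\|$. The network has $JM(L+4)\le C_\alpha\log k$ units. Add unused pixels and normalize $x^\dagger$. If $k<k_1$, item 1 of Theorem 4.1 suffices. □

Combining Theorems 3.1, 4.1 and 4.2 gives the results announced in Section 1.

**Corollary 4.1.** *Fix $\kappa\ge2$ and $\varrho_0\ge16$, and let $n\ge6$. Take suprema over the instances in $\mathbb R^n$ with $\kappa A^\top A\succeq\eta I$ and $\|x^\dagger\|\le1$.*

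1. *Under the restriction $\varrho(D)\le\varrho_0$, the supremum of $R_k$ has the order (1.3) for all $k\ge1$ and $\delta\in[0,1]$. The constants depend only on $\kappa$ and $\varrho_0$.*
2. *Over all tight frames, with $n$ and $\delta$ fixed, the suprema of $R_k$ and $R_k^{\min}$ are $\Theta(1/k)$ if $0<\delta\le1$, and $\Theta(1/\sqrt k)$ if $\delta=0$.*
3. *Over all tight frames, with $\delta\in(0,1]$ fixed, the supremum of $\sum_j\|x^{j+1}-x^j\|$ is $e^{\Theta(n)}$ as $n\to\infty$.*

## 5. Conclusions

For balanced frames, the rate $1/\sqrt k$ for the mean image step of the PAIHT method cannot be improved before $k\asymp n/\delta^2$. After that the exact order is $\sqrt n/(\delta k)$. The proximal term secures the rate $1/k$ uniformly over all tight frames, with a constant that must be exponential in $n$. The BCD method has no such guarantee, even for denoising six pixels.

The examples use specially constructed frames and values of $\lambda$, so they do not give lower bounds for a prescribed spline wavelet frame. Three questions remain open: the dimensions $2\le n\le5$, the sharp dependence on $\delta$ for unbalanced frames, and the sharp dependence of $R_k^{\min}$ on $\delta$ when $k\gg n/\delta^2$.
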